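# Bounded flexible varying coefficient models with many correlated covariates: minimax rates without sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flexible varying coefficient model of Lee, Mammen and Park (2012), each of $D$ covariates may multiply an unknown function of every other covariate. We study the full model when $D$ far exceeds the sample size $n$. In place of sparsity we impose a boundedness and smoothness condition. For covariates in a cube, it says that the predictor lies in a Hölder ball of order $\beta>1/2$ for the maximum norm. Given a bounded mean, a Lipschitz inverse link and subexponential errors, we estimate the mean with squared error of order $n^{-1/3}+(\log D/n)^{1/2}$. The covariates have bounded second moments and may be arbitrarily correlated. Their law may be an unknown Gaussian law, an unknown elliptical law with bounded kurtosis, or any known sub-Gaussian law. For $D\ge n$ the rate cannot be improved, even for independent covariates. The linear factor in each interaction is essential: for general two-way interactions, a truncated Gaussian design with $D=n^4$ forces a logarithmic rate. For general sub-Gaussian designs, knowledge of the design is also essential.

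## 1. Introduction

Lee, Mammen and Park (2012) extended the varying coefficient model of Hastie and Tibshirani (1993) by letting a covariate act both as a multiplier and as the argument of a coefficient function. Let $m(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$, let $g$ be a known link, and put $x_0=1$. Their full model, with an intercept, is

$$
g(m(\mathbf x))=u(\mathbf x)=\sum_{j=0}^D x_j\sum_{k=1}^D f_{jk}(x_k).\tag{1.1}
$$

They showed that $m$ and its components can be estimated at a univariate rate, and they suggested fitting the full model to explore the data. Their theory keeps $D$ fixed and compares the design with the product of its marginals through a bounded density ratio.

Exploration is most needed when there are many covariates. Then (1.1) has about $D^2$ unknown functions, and a density ratio that stays bounded as $D$ grows permits very little dependence. We ask whether the full model can be estimated when $D\gg n$, the covariates are strongly correlated, and no component is assumed to vanish.

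It can, if $u$ is bounded and Hölder continuous in the sense of Section 2. The minimax rate is

$$
r(n,D)=n^{-1/3}+\Bigl(\frac{\log D}{n}\Bigr)^{1/2}.\tag{1.2}
$$

For a bounded mean, one estimator attains this rate for all Gaussian designs with bounded second moments, whatever their correlation matrix. The same holds for elliptical designs with bounded kurtosis and for independent covariates. If the design is known, sub-Gaussianity is enough.

This result depends on the form of (1.1), in which each interaction has a linear factor. For the two-way interaction model of Stone (1994), the same assumptions give no polynomial rate. Among models built from linear factors and a nonparametric factor, (1.1) is the largest for which the result on sub-Gaussian designs holds.

Our results concern the mean function, since arbitrary correlation leaves the components unidentified. The general estimator requires an exhaustive search. Section 4 gives a convex procedure for a narrower setting.

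Earlier work on high-dimensional structured regression relies on exact or approximate sparsity. See Raskutti, Wainwright and Yu (2012) and Yuan and Zhou (2016) for additive models, and Klopp and Pensky (2015) for varying coefficients. Bhattacharya, Fan and Mukherjee (2024) treat interaction models with a bounded design density, and they assume sparsity when $D\gtrsim n$. Raskutti, Wainwright and Yu also showed that a global bound on the regression function is a substantial restriction in high dimensions. It is a substantial restriction here too.

The closest work is that of Eskenazis and Ivanisvili (2022) and Eskenazis, Ivanisvili and Streck (2023). They learn bounded polynomials of fixed degree from $O(\log D)$ uniform points of $\{-1,1\}^D$, and their bound for quadratics already contains the exponent $1/3$. Related results are the approximation theorem of Dinur et al. (2007) and the extensions to larger alphabets by Klein et al. (2023) and Defant et al. (2026). These results concern product measures, where small coefficients can be discarded by orthogonality. Under correlation, small coefficients can together carry the whole signal. We use Grothendieck's inequality, sampling and conditioning instead.

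## 2. Approximation and entropy of the function class

Let $D\ge2$, $Q=[-1,1]^D$ and $\tilde{\mathbf x}=(1,x_1,\dots,x_D)^\top$. We write $|\cdot|_p$ for the $\ell_p$-norm and $|\cdot|$ for the Euclidean norm. The law of $\mathbf X$ is $P$, and $\|\cdot\|_P$ is the $L_2(P)$-norm.

To admit unbounded covariates, we continue the coefficient functions as constants outside $[-1,1]$. Let $\tau(t)=\max\{-1,\min(t,1)\}$, applied to vectors coordinatewise, and write

$$
u(\mathbf x)=\tilde{\mathbf x}^\top\theta(\tau(\mathbf x)),\qquad \theta_j(\mathbf z)=\sum_{k=1}^Df_{jk}(z_k),\quad 0\le j\le D.\tag{2.1}
$$

Fix $\beta\in(1/2,1]$ and $B>0$. Let $\mathcal U(B)$ consist of the functions (2.1) with

$$
|\theta(\mathbf z)|_1\le B,\qquad |\theta(\mathbf z)-\theta(\mathbf z')|_1\le B|\mathbf z-\mathbf z'|_\infty^\beta\qquad(\mathbf z,\mathbf z'\in Q).\tag{2.2}
$$

On the cube this is a condition on $u$ alone. Let $\mathcal H(B)$ be the Hölder ball of functions on $Q$ with $|u|\le B$ and $|u(\mathbf x)-u(\mathbf x')|\le B|\mathbf x-\mathbf x'|_\infty^\beta$.

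**Proposition 1.** *Every function of the form (1.1) in $\mathcal H(B)$ is the restriction to $Q$ of a member of $\mathcal U(CB)$, where $C$ is an absolute constant. Conversely, every member of $\mathcal U(B)$ restricts to a member of $\mathcal H(3B)$.*

Condition (2.2) does not bound the sum of the norms of the components. For a symmetric $N\times N$ Hadamard matrix $H=(h_{jk})$, the function $N^{-3/2}\sum_{j,k}h_{jk}x_j\tau(x_{N+k})$ belongs to $\mathcal U(2)$. It has $N^2$ components of equal size, and their supremum norms add up to $\sqrt N$. This function is negligible for independent standard normal covariates. It is of order one if the second block of covariates is $N^{-1/2}H$ times the first.

Our first design condition involves a constant $\Lambda\ge1$.

**(A1)** There is a law $P_0$ with $P\le\Lambda P_0$ and $E_0X_j^2\le1$ for all $j$, with the following property. For every $A\subset\{1,\dots,D\}$ there is a function $\rho_A(\mathbf X_A)$ with $E_0\rho_A^2\le\Lambda^2$ such that

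$$
E_0[\ell(\mathbf X)^2\mid\mathbf X_A]\le\rho_A(\mathbf X_A)\,E_0\ell(\mathbf X)^2
$$

for every affine function $\ell$ that is orthogonal in $L_2(P_0)$ to $1$ and to all $X_j$, $j\in A$.

This is a relaxed form of the conditional moment assumptions used in dimension reduction [Cook and Weisberg (1991)]. It holds with $\rho_A=1$ for product laws and for Gaussian laws with any covariance, once the second moments are scaled. In particular, it follows from the density condition in (A0) of Lee, Mammen and Park (2012).

It also holds for elliptical laws. Let $\mathbf X=\mu+\Gamma\mathbf V$, where $\mathbf V$ is spherical with identity covariance and $EV_1^4\le\Lambda^2$. Conditioning on $\mathbf X_A$ fixes the projection of $\mathbf V$ on a subspace and leaves the orthogonal part rotation invariant. We may therefore take $\rho_A=E[(e^\top\mathbf V)^2\mid\mathbf X_A]$ for a unit vector $e$ orthogonal to that subspace, or $\rho_A=0$ if there is none.

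From now on, $C$ and $c$ denote positive constants that depend only on $\beta$, $B$ and $\Lambda$.

**Theorem 1.** *Assume (A1). For every $u\in\mathcal U(B)$ and $\delta\in(0,1]$, there is a function $v$ of the form (2.1) that involves at most $C\delta^{-2}$ covariates and satisfies $\|u-v\|_P\le\delta$.*

The second design condition is the usual sub-Gaussian assumption. It does not restrict the correlations either.

**(A2)** $EX_j^2\le1$ for all $j$, and $E\exp\ell(\mathbf X)\le\exp\{\Lambda^2E\ell(\mathbf X)^2/2\}$ for every affine $\ell$ with $E\ell(\mathbf X)=0$.

**Theorem 2.** *Assume (A2). For $\delta\in(0,1]$, the class $\mathcal U(B)$ can be covered by*

$$
\exp\{C(\delta^{-4}+\delta^{-2}\log D)\}
$$

*balls of radius $\delta$ in $L_2(P)$.*

## 3. Estimation of the mean function

We observe i.i.d. copies $(\mathbf X^i,Y^i)$, $1\le i\le n$, of $(\mathbf X,Y)$. Put $G=g^{-1}$ and $\varepsilon=Y-m(\mathbf X)$.

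**(A3)** $G$ is Lipschitz with constant $\Lambda$, and $E[\exp(|\varepsilon|/\Lambda)\mid\mathbf X]\le2$.

We first describe an estimator that does not use $P$. Fix $\gamma\in(1/2,\beta)$, depending only on $\beta$. Given $\delta\in(0,1]$, use the levels $l\ge0$ with $2^{\gamma l}\le1/\delta$. Put $K_l=2^l$ and $q_l=\lceil\delta^{-2}2^{-2\gamma l}\rceil$. Since $\gamma>1/2$, sums over these levels satisfy

$$
\sum_lq_lK_l\le C\delta^{-2},\qquad\sum_l(q_lK_l)^2\le C\delta^{-4}.\tag{3.1}
$$

Divide $[-1,1]$ into $K_l$ equal intervals, and let $c_l(t)$ be the number of the interval that contains $\tau(t)$. For $A\subset\{0,\dots,D\}$, let $\hat\Sigma_A$ be the empirical second moment matrix of $\tilde{\mathbf X}_A$ from the first $n_1=\lfloor n/2\rfloor$ observations. Put $W_A(\mathbf x)=(\hat\Sigma_A^+)^{1/2}\tilde{\mathbf x}_A$, where $+$ denotes the pseudoinverse.

A *candidate* specifies, at each level:

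- indices $k_{li}\in\{1,\dots,D\}$ for $i\le q_l$ and $j_{li}\in\{0,\dots,D\}$ for $i\le q_lK_l$, which together with $0$ form a set $A_l$;
- vectors $\nu_{li}(c)\in\mathbb Z^{A_l}$ for $i\le q_l$ and $c\le K_l$.

Its predictor and its weight are

$$
v(\mathbf x)=\sum_l\frac{4B2^{-\beta l}}{q_l\sqrt{|A_l|}}\sum_{i=1}^{q_l}\nu_{li}\bigl(c_l(x_{k_{li}})\bigr)^\top W_{A_l}(\mathbf x),
$$

$$
L(v)=\sum_l\Bigl\{(q_l+q_lK_l)\log(D+1)+\sum_{i,c}\bigl(|\nu_{li}(c)|^2+|A_l|\bigr)\Bigr\}.
$$

Let $[\,\cdot\,]_T$ denote truncation to $[-T,T]$. We take $\hat m=[G(\hat v)]_T$, where $\hat v$ minimizes

$$
\sum_{i>n_1}\bigl\{Y^i-[G(v(\mathbf X^i))]_T\bigr\}^2+C_0T^2L(v).\tag{3.2}
$$

Here $C_0$ is a sufficiently large constant depending on $\Lambda$.

**Theorem 3.** *Assume (A3) and $u\in\mathcal U(B)$. Let $T\ge1$, and suppose that $\delta^2=r(n/T^2,D)\le1$.*

*(a) Under (A1), the estimator defined by (3.2) satisfies*

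$$
E\|\hat m-m\|_P^2\le C\bigl\{r(n/T^2,D)+E(|m(\mathbf X)|-T)_+^2\bigr\}.
$$

*(b) Under (A2), the same bound holds for an estimator that depends on $P$.*

When the mean is bounded, a constant $T$ gives the rate (1.2). This covers logit and probit regression. It also covers any locally Lipschitz $G$ when $\mathbf X\in Q$, because then only the values of $G$ on $[-B,B]$ matter. For the identity link and Gaussian covariates, $|m|\le B|\tilde{\mathbf X}|_\infty$. The choice $T=C\sqrt{\log(nD)}$ then gives (1.2) with $n/\log(nD)$ in place of $n$.

All our lower bounds hold in each of two *standard response models*: the identity link with standard normal errors, and the logit link with a binary response. They are stated for $n$ larger than a constant.

**Theorem 4.** *Let $P$ be uniform on $Q$, so that (A1) and (A2) hold, and let $D\ge n$. In either standard response model,*

$$
\inf_{\hat m}\sup_{u\in\mathcal U(B)}E\|\hat m-m\|_P^2\ge c\min\{1,r(n,D)\}.
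$$

Thus the worst correlation structure allowed by Theorem 3 costs only a constant factor over independence. The proof of Theorem 4 uses polynomials of degree at most two, so additional smoothness does not improve the rate.

## 4. Implementation

If the covariance has no small eigenvalues, a convex program attains the exponent $1/3$. Large eigenvalues, such as those of a factor model, are still allowed.

**Corollary 1.** *Let $\mathbf X$ be Gaussian with $EX_j^2\le1$ and $\operatorname{Cov}(\mathbf X)\succeq I/\Lambda$. Let $Y$ be binary with logit link, and let $u\in\mathcal U(B)$ with $\beta>3/4$. Take $\gamma=3/4$ and suppose that $\delta^2=\{\log(nD)/n\}^{1/3}\le1$. Maximize the likelihood over linear combinations of the functions $x_j1\{c_l(x_k)=c\}$, with the levels of Section 3 and with coefficients of $\ell_1$-norm at most $C_1/\delta$. For a suitable constant $C_1$, the resulting estimator satisfies $E\|\hat m-m\|_P^2\le C\delta^2$.*

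## 5. Larger models and more general designs

For $s\ge0$ and $t\ge1$, let $\mathcal M_{s,t}$ be the span of all products of at most $s$ covariates with an arbitrary function of $t$ covariates. Thus $\mathcal M_{0,1}$ is the additive model, $\mathcal M_{1,1}$ is (1.1), and $\mathcal M_{0,2}$ is the two-way interaction model. Let $R(\mathcal M,P)$ be the minimax value of $E\|\hat m-m\|_P^2$ over predictors in $\mathcal M\cap\mathcal H(B)$, for a known design $P$ on $Q$.

**Theorem 5.** *The following hold in either standard response model, with an absolute constant $\Lambda$.*

*(a) If $D\ge n^4$, there is a Gaussian law conditioned on an ellipsoid in $Q$ that satisfies (A1) and (A2) and has $R(\mathcal M_{0,2},P)\ge c(\log n)^{-8}$.*

*(b) If $D\ge n^2$, there is a design on $Q$ that satisfies (A2), has uncorrelated coordinates, and has $R(\mathcal M_{s,t},P)\ge c$ whenever $s\ge2$ or $t\ge2$.*

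Take $D=n^2$ and a sufficiently large fixed $\Lambda$. By Proposition 1 and Theorems 3(b) and 5(b), $R(\mathcal M_{s,t},P)\to0$ uniformly over the designs on $Q$ that satisfy (A2) if and only if $t=1$ and $s\le1$. Model (1.1) is the largest such model.

The last result shows that neither hypothesis on the design in Theorem 3(b) can be dropped.

**Theorem 6.** *The following hold in either standard response model.*

*(a) If $D\ge n^2$, there is a design on $Q$ with $R(\mathcal M_{1,1},P)\ge c$.*

*(b) Let $\mathcal P$ be the class of equal mixtures of two centered Gaussian laws with coordinate variances at most one. Every $P\in\mathcal P$ satisfies (A2) with $\Lambda=\sqrt2$. If $D\ge2n^6$, then*

$$
\inf_{\hat m}\ \sup_{P\in\mathcal P}\ \sup_{u\in\mathcal U(B)}E\|\hat m-m\|_P^2\ge c.
$$

For logistic regression with $D=2n^6$ and $P\in\mathcal P$, the risk is therefore $O(n^{-1/3})$ when $P$ is known, but uniform consistency is impossible when it is not. Dudley et al. (1994) showed, in classification, that a uniform entropy bound need not suffice when the design is unknown.

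## Appendix: Technical details

### A.1. Proof of Proposition 1

Collect the terms with $j=0$ or $j=k$, and all terms $x_jf_{jk}(0)$, in an additive function $\theta_0$. We may then assume that $f_{jk}(0)=0$ for distinct $j,k\ge1$. Adding $\lambda t$ to $f_{jk}(t)$ and subtracting it from $f_{kj}(t)$ leaves $u$ unchanged. We may therefore also assume that $f_{jk}(1)=f_{kj}(1)=:\alpha_{jk}$. Put $\alpha_{jj}=0$ and $\theta_j(\mathbf z)=\sum_{k\ne j}f_{jk}(z_k)$ for $j\ge1$.

Let $I$ be a uniform random subset of $\{1,\dots,D\}$. For $\mathbf x\in\{0,1\}^D$ and $\mathbf z\in Q$, define

$$
F(\mathbf x,\mathbf z)=4E\{u(\mathbf x_I,\mathbf z_{I^c})-u(\mathbf x_I,\mathbf 0)-u(\mathbf 0,\mathbf z_{I^c})+u(\mathbf 0)\}.
$$

Only pairs of indices separated by $I$ contribute, and $f_{kj}(x_j)=\alpha_{jk}x_j$. Hence

$$
F(\mathbf x,\mathbf z)=\sum_{j\ge1}x_j\{\theta_j(\mathbf z)+(\alpha\mathbf z)_j\}.
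$$

By its definition, $|F|\le16B$, and $F$ has Hölder constant at most $8B$ in $\mathbf z$. For $\mathbf z\in\{0,1\}^D$ we have $F=2\mathbf x^\top\alpha\mathbf z$. Bilinearity then gives $|\alpha\mathbf z|_1\le32B|\mathbf z|_\infty$ for all $\mathbf z$.

Since $|w|_1\le2\max_{\mathbf x\in\{0,1\}^D}|\mathbf x^\top w|$, the vector $(\theta_j)_{j\ge1}$ satisfies (2.2) with $CB$ in place of $B$. So does $\theta_0(\mathbf z)=u(\mathbf z)-\sum_{j\ge1}z_j\theta_j(\mathbf z)$. The converse follows from the triangle inequality. ∎

### A.2. Preliminaries for the proofs of Theorems 1–3

A *$K$-array* is a family of vectors $a_k(c)\in\mathbb R^{D+1}$, $k\le D$, $c\le K$, such that

$$
\sum_k\max_c|a_k(c)^\top y|\le|y|_\infty\qquad(y\in\mathbb R^{D+1}).\tag{A.1}
$$

Equivalently, $|\sum_k\pm a_k(c_k)|_1\le1$ for all signs and all $c_1,\dots,c_D$. For $K=K_l$, put

$$
a(\mathbf x)=\sum_ka_k(c_l(x_k)),\qquad t_k(\mathbf x)=\tilde{\mathbf x}^\top a_k(c_l(x_k)),\qquad u_a=\sum_kt_k.
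$$

Let $\mathbf z^{[l]}$ be obtained by rounding each coordinate of $\mathbf z$ down to the left endpoint of its interval at level $l$. Expand $\theta(\mathbf z)$ as $\theta(\mathbf z^{[0]})$ plus the increments $\theta(\mathbf z^{[l]})-\theta(\mathbf z^{[l-1]})$. Each increment is a sum over $k$. Any partial sum is a difference of two values of $\theta$ at points at distance at most $2^{1-l}$. By (2.2), any signed sum has $\ell_1$-norm at most $4B2^{-\beta l}$. Assigning the constant term to $k=1$, we obtain the pointwise expansion

$$
u=\sum_{l\ge0}4B2^{-\beta l}u_l,
$$

where each $u_l$ equals $u_a$ for some $K_l$-array $a$.

Suppose that $\|u_l\|_P^2\le C(l+1)$ for all $l$, and that $\|u_l-v_l\|_P^2\le C(l+1)/q_l$ at the levels used in Section 3. Since $\gamma<\beta$, it follows that

$$
\Bigl\|u-\sum_{l:\,2^{\gamma l}\le1/\delta}4B2^{-\beta l}v_l\Bigr\|_P\le C\delta\sum_{l\ge0}2^{-(\beta-\gamma)l}\sqrt{l+1}\le C\delta.\tag{A.2}
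$$

It thus suffices to treat one level. Let $P_*$ be a law with $E_*X_j^2\le1$, and put $\|b\|^2=E_*(b^\top\tilde{\mathbf X})^2$. Modulo null vectors, this makes $\mathbb R^{D+1}$ a Hilbert space $\mathbb H$ in which the coordinate vectors satisfy $\|e_j\|\le1$. Put $w_k=\max_c\|a_k(c)\|$.

We use Grothendieck's theorem in its factorization form [see Pisier (2012)]. If a real matrix $M$ satisfies $|z^\top My|\le|z|_\infty|y|_\infty$, then there are probability vectors $\mu,\mu'$ such that, for all $y$ and $z$,

$$
|z^\top My|\le2\Bigl(\sum_j\mu_jy_j^2\Bigr)^{1/2}\Bigl(\sum_k\mu_k'z_k^2\Bigr)^{1/2}.\tag{A.3}
$$

Summing over the coordinates of an orthonormal basis gives $\sum_{j,k}M_{kj}\langle y_j,z_k\rangle\le2$ for vectors $y_j,z_k$ in the unit ball of a Hilbert space.

**Lemma 1.** *For a $K$-array, $\sum_kw_k\le2$. Moreover, there is a probability vector $\mu$ such that $\sum_ja(\mathbf x)_j^2/\mu_j\le4K$ for all $\mathbf x$, with $0/0=0$.*

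*Proof.* Choose $c_k$ and $z_k\in\mathbb H$ with $\|z_k\|\le1$ and $\langle a_k(c_k),z_k\rangle=w_k$. The Hilbert space inequality, applied to the matrix with rows $a_k(c_k)$ and to $y_j=e_j$, gives the first claim.

Next let $M$ have the rows $2^{-K}\sum_c\sigma_ca_k(c)$, indexed by $k$ and $\sigma\in\{-1,1\}^K$. For real numbers $s_c$ and uniform signs,

$$
\max_c|s_c|\le E\Bigl|\sum_c\sigma_cs_c\Bigr|\le\sqrt K\max_c|s_c|.
$$

Hence $|a(\mathbf x)^\top y|\le|My|_1\le\sqrt K|y|_\infty$ by (A.1). By (A.3), $|a(\mathbf x)^\top y|\le2\sqrt K(\sum_j\mu_jy_j^2)^{1/2}$ for all $y$, with $\mu$ independent of $\mathbf x$. This is the second claim in dual form. ∎

We now apply Maurey's sampling method [Pisier (1981)] to both roles of the covariates. Let $w=\sum_kw_k$. We may assume that $w>0$, since otherwise $u_a=0$ almost surely. Draw $k_1,\dots,k_q$ independently with probabilities $w_k/w$, and draw $j_1,\dots,j_{qK}$ independently from $\mu$. Define

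$$
b_i(c)=\frac w{w_{k_i}}a_{k_i}(c),\qquad\bar b(\mathbf x)=\frac1q\sum_{i=1}^qb_i(c_l(x_{k_i})),\qquad\bar u(\mathbf x)=\tilde{\mathbf x}^\top\bar b(\mathbf x).
$$

Then $\|b_i(c)\|\le2$. Let $A$ consist of $0$ and all drawn indices, so that $|A|\le3qK$. Let $\Pi$ be the orthogonal projection of $\mathbb H$ on the span of $\{e_j:j\in A\}$, and put $\Pi^\perp=I-\Pi$.

**Lemma 2.** *With expectations taken over the draws, the following hold.*

*(i) If $\|t_k\|_{P_*}\le\kappa w_k$ for all $k$, then $\|u_a\|_{P_*}\le2\kappa$ and $E\|\bar u-u_a\|_{P_*}^2\le4\kappa^2/q$.*

*(ii) For every $\mathbf x$, $E\|\Pi^\perp\bar b(\mathbf x)\|^4\le Cq^{-2}$.*

*Proof.* The function $\bar u$ is an average of $q$ independent elements of $L_2(P_*)$ with mean $u_a$ and norm at most $2\kappa$. This proves (i).

For i.i.d. vectors $V_i$ in a Hilbert space, expansion of the fourth power gives

$$
E\Bigl\|N^{-1}\sum_{i=1}^NV_i-EV_1\Bigr\|^4\le C\bigl\{N^{-2}(E\|V_1\|^2)^2+N^{-3}E\|V_1\|^4\bigr\}.\tag{A.4}
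$$

Thus $E\|\bar b(\mathbf x)-a(\mathbf x)\|^4\le Cq^{-2}$, and it remains to bound $\Pi^\perp a(\mathbf x)$.

Write $a(\mathbf x)=\sum_j\mu_js_je_j$, where $\sum_j\mu_js_j^2\le4K$. The terms with $|s_j|>K\sqrt q$ have total norm at most $4/\sqrt q$. The sum of the other terms is the mean of

$$
V_i=s_{j_i}1\{|s_{j_i}|\le K\sqrt q\}\,e_{j_i}.
$$

These vectors lie in the range of $\Pi$, and they satisfy $E\|V_1\|^2\le4K$ and $E\|V_1\|^4\le4K^3q$. Now (A.4) with $N=qK$ proves (ii). ∎

### A.3. Proof of Theorem 1

Take $P_*=P_0$. Split $a_k(c)^\top\tilde{\mathbf X}$ into its projection on the span of $1$ and $X_k$, and a residual. Let $X_k^\circ$ be $X_k$ standardized, or zero if $X_k$ is constant. For every $c$, the square of the projection is at most $w_k^2(1+X_k^{\circ2})$. By (A1), the conditional second moment of the residual given $X_k$ is at most $w_k^2\rho_{\{k\}}$. Hence $\|t_k\|_{P_0}\le(\sqrt2+\sqrt\Lambda)w_k$, and Lemma 2(i) applies with $\kappa=C$.

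Put

$$
v_a(\mathbf x)=\frac1q\sum_{i=1}^q\tilde{\mathbf x}^\top\Pi b_i(c_l(x_{k_i})),\tag{A.5}
$$

where each $\Pi b_i(c)$ is represented by a vector supported on $A$. The vector $\Pi^\perp\bar b(\mathbf X)$ is a function of $\mathbf X_{A\setminus\{0\}}$ with finitely many values. Each value is orthogonal to all $e_j$, $j\in A$. By (A1) and the Cauchy–Schwarz inequality,

$$
\|\bar u-v_a\|_{P_0}^2\le E_0\bigl[\rho_{A\setminus\{0\}}\|\Pi^\perp\bar b(\mathbf X)\|^2\bigr]\le\Lambda\bigl(E_0\|\Pi^\perp\bar b(\mathbf X)\|^4\bigr)^{1/2}.
$$

By Lemma 2, some realization of the draws has $\|u_a-v_a\|_{P_0}^2\le C/q$. Since $P\le\Lambda P_0$, (A.2) applies. By (3.1), the resulting function involves at most $C\delta^{-2}$ covariates. Rescaling $\delta$ completes the proof. ∎

### A.4. Proof of Theorem 2

Take $P_*=P$. Choose an orthonormal basis of $\mathbb H$ that begins with $e_0$. Then $b^\top\tilde{\mathbf X}=\langle b,V\rangle$, where $V$ has second moment matrix $I$, first coordinate $1$, and centered remaining coordinates. The next lemma combines the argument of Hsu, Kakade and Zhang (2012) with an entropy bound for adaptive selection, as in Russo and Zou (2016).

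**Lemma 3.** *Let $\Omega$ be a random positive semidefinite matrix, which may depend on $V$ in any way. If $\Omega$ takes at most $J$ values and $\|\Omega\|_{\rm op}\le h$, then*

$$
E\langle V,\Omega V\rangle\le2\Lambda^2E\operatorname{tr}\Omega+4\Lambda^2h\log J.
$$

*Proof.* For an independent uniform sign $\eta$, (A2) gives $E\exp\langle b,\eta V\rangle\le\exp(\Lambda^2\|b\|^2/2)$. Fix a value $\Omega_0$ of positive probability, put $t=1/(4\Lambda^2h)$, and let $\zeta$ be an independent standard normal vector. Then

$$
Ee^{t\langle V,\Omega_0V\rangle}=Ee^{\sqrt{2t}\langle\Omega_0^{1/2}\zeta,\eta V\rangle}\le Ee^{t\Lambda^2\langle\zeta,\Omega_0\zeta\rangle}\le e^{2t\Lambda^2\operatorname{tr}\Omega_0}.
$$

By Jensen's inequality,

$$
E[\langle V,\Omega_0V\rangle\mid\Omega=\Omega_0]\le2\Lambda^2\operatorname{tr}\Omega_0+t^{-1}\log\{1/\Pr(\Omega=\Omega_0)\}.
$$

Average over $\Omega_0$, and use that the entropy of $\Omega$ is at most $\log J$. ∎

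Applied to matrices of rank one, the lemma gives $\|t_k\|_P^2\le C(1+\log K)w_k^2$. By Lemma 2, some realization of the draws satisfies both

$$
\|u_a-\bar u\|_P^2\le C(1+\log K)/q,\qquad E_P\|\Pi^\perp\bar b(\mathbf X)\|^2\le C/q.\tag{A.6}
$$

There are at most $(D+1)^{2qK}$ choices of indices. Fix one. We cover the functions $\langle\Pi\bar b,V\rangle$ and $\langle\Pi^\perp\bar b,V\rangle$ separately.

*The projected part.* Let $d\le3qK$ be the rank of $\Pi$, and use orthonormal coordinates on its range. Round each coordinate of each $\Pi b_i(c)$ to a neighboring point of $d^{-1/2}\mathbb Z$, independently and without bias. The expected squared $L_2(P)$-error is at most $E\|\Pi V\|^2/(4dq)=1/(4q)$.

Each rounded vector is $d^{-1/2}\nu$ with $\nu\in\mathbb Z^d$ and $|\nu|^2\le9d$. Since $\sum_{t\in\mathbb Z}e^{-t^2}<e$, there are at most $e^{10d}$ such $\nu$. So $\exp(Cq^2K^2)$ balls of radius $q^{-1/2}$ cover this part.

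*The residual part.* Let $\phi(\mathbf x)\in\mathbb R^{qK}$ have the entries $1\{c_l(x_{k_i})=c\}$. Put

$$
\Gamma=E\phi\phi^\top+I/K,\qquad\psi=\Gamma^{-1/2}\phi.
$$

Then $E\psi\psi^\top\preceq I$, $|\psi|^2\le qK$, and $\psi$ takes at most $K^q$ values.

Let $R$ have the columns $q^{-1}\Pi^\perp b_i(c)$, and put $S=R\Gamma^{1/2}$. The residual part equals $\langle S\psi,V\rangle$. By (A.6), the Hilbert–Schmidt norm of $S$ satisfies

$$
\|S\|_{\rm HS}^2=E\|R\phi\|^2+\|R\|_{\rm HS}^2/K\le C/q.\tag{A.7}
$$

Consider the quadratic form $F(S)=E\langle S\psi,V\rangle^2$, which depends only on $P$ and the indices. For Hilbert–Schmidt orthonormal $S_1,\dots,S_N$, put $\Omega=\sum_i(S_i\psi)(S_i\psi)^\top$. Then $E\operatorname{tr}\Omega\le N$, and Bessel's inequality gives $\|\Omega\|_{\rm op}\le|\psi|^2\le qK$. By Lemma 3,

$$
\sum_{i=1}^NF(S_i)\le2\Lambda^2N+4\Lambda^2q^2K\log K.
$$

Let $F_+$ be the positive part of the form $F-2\Lambda^2\|\cdot\|_{\rm HS}^2$. Taking the $S_i$ to be eigenvectors shows that $\operatorname{tr}F_+\le4\Lambda^2q^2K\log K$.

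By Sudakov's inequality [Ledoux and Talagrand (1991)], a $1$-separated subset of a Euclidean set of Gaussian width $h$ has at most $\exp(Ch^2)$ points. The image of the unit ball under $F_+^{1/2}$ has width at most $(\operatorname{tr}F_+)^{1/2}$. Hence the unit ball contains a set of at most $\exp(Cq^2K\log K)$ centers $S'$ such that every $S$ in the ball has $F_+(S-S')\le1$ for some center. For that center, $F(S-S')\le1+8\Lambda^2$. After scaling by (A.7), the same number of balls of radius $Cq^{-1/2}$ covers the residual part.

Altogether, the functions $u_a$ are covered by $\exp\{C(qK\log D+q^2K^2)\}$ balls of squared radius $C(1+\log K)/q$. Combine the levels by (A.2) and (3.1), and rescale $\delta$. ∎

### A.5. Proofs of Theorem 3 and Corollary 1

We use a version of the complexity regularization bound of Barron (1991).

**Lemma 4.** *Assume (A3) and $T\ge1$. Let $f_1,f_2,\dots$ be fixed functions bounded by $T$, with weights satisfying $\sum_he^{-L_h}\le1$. If $\hat f$ minimizes $\sum_{i=1}^n\{Y^i-f_h(\mathbf X^i)\}^2+C_0T^2L_h$, then*

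$$
E\|\hat f-m\|_P^2\le4\inf_h\bigl\{\|f_h-m\|_P^2+C_0T^2L_h/n\bigr\}.
$$

*Proof.* Put $m_T=[m]_T$, $d_h=f_h-m_T$, $\xi_h=d_h^2-2\varepsilon d_h$ and $\lambda=1/(C_0T^2)$. We have $E\xi_h=\|d_h\|_P^2$ and $|\xi_h|\le2|d_h|(T+|\varepsilon|)$. For large $C_0$, a second order expansion and (A3) give

$$
Ee^{-\lambda\xi_h}\le1-\lambda\|d_h\|_P^2+C\lambda^2T^2\|d_h\|_P^2\le e^{-\lambda\|d_h\|_P^2/2}.
$$

Hence $E\sum_h\exp\{n\lambda\|d_h\|_P^2/2-\lambda\sum_i\xi_h^i-L_h\}\le1$. For the selected index $\hat h$, Jensen's inequality yields

$$
\frac n2E\|d_{\hat h}\|_P^2\le E\Bigl[\sum_i\xi_{\hat h}^i+L_{\hat h}/\lambda\Bigr].
$$

Since $d_h(m-m_T)\le0$, we have $\xi_h\le(Y-f_h)^2-(Y-m_T)^2$. By the definition of $\hat h$, the right side above is at most $n(\|f_h-m\|_P^2-\|m_T-m\|_P^2)+L_h/\lambda$ for every $h$. Finally, use $\|\hat f-m\|_P^2\le2\|d_{\hat h}\|_P^2+2\|m_T-m\|_P^2$. ∎

*Proof of Theorem 3.* For any function $v$,

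$$
|[G(v)]_T-m|\le\min\{\Lambda|v-u|,2T\}+(|m|-T)_+.\tag{A.8}
$$

Our choice of $\delta$ gives

$$
T^2(\delta^{-4}+\delta^{-2}\log D)/n\le\delta^2.\tag{A.9}
$$

Part (b) follows by applying Lemma 4, with equal weights, to the functions $[G(v)]_T$, where $v$ runs through the centers in Theorem 2.

For part (a), note that $\sum_ve^{-L(v)}\le1$, again because $\sum_{t\in\mathbb Z}e^{-t^2}<e$. Let $v^*$ be the approximation assembled from (A.5), so that $\|v^*-u\|_P\le C\delta$. Its index sets do not depend on the data. Each of its vectors $b=\Pi b_i(c)$ satisfies $E_P(b^\top\tilde{\mathbf X})^2\le4\Lambda$.

Round every vector $\sqrt{|A_l|}\,\hat\Sigma_{A_l}^{1/2}b$ to $\mathbb Z^{A_l}$, independently and without bias in each coordinate. This defines a random candidate $v$. Its integer vectors satisfy $E|\nu|^2\le(4\Lambda+1)|A_l|$. By (3.1),

$$
EL(v)\le C(\delta^{-4}+\delta^{-2}\log D).
$$

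To control the rounding error we use a leave-one-out argument, as in Forster and Warmuth (2002). Fix $A=A_l$, let $\mathbf X$ be a new observation, and put

$$
h=\tilde{\mathbf X}_A^\top\bigl(n_1\hat\Sigma_A+\tilde{\mathbf X}_A\tilde{\mathbf X}_A^\top\bigr)^+\tilde{\mathbf X}_A.
$$

This is one of $n_1+1$ exchangeable leverages whose sum is at most $|A|$. Thus $Eh\le|A|/n_1$.

If $h\le1/2$, then $\tilde{\mathbf X}_A$ lies in the range of $\hat\Sigma_A$, and so $b^\top\tilde{\mathbf X}_A=(\hat\Sigma_A^{1/2}b)^\top W_A$. Also, $|W_A|^2=n_1h/(1-h)\le2n_1h$ in this case.

Let $\mathcal E$ be the event that $h\le1/2$ at every level. Then $\Pr(\mathcal E^c)\le C\delta^{-2}/n$. By independence of the roundings,

$$
E[(v-v^*)^2(\mathbf X)1_{\mathcal E}]\le C\sum_l\frac{2^{-2\beta l}E[|W_{A_l}|^21_{\mathcal E}]}{q_l|A_l|}\le C\sum_l\frac{2^{-2\beta l}}{q_l}\le C\delta^2.
$$

Apply Lemma 4 conditionally on the first half of the sample, and bound its infimum by the average over the rounding. Now (A.8) and (A.9) give the result. ∎

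*Proof of Corollary 1.* By the eigenvalue bound, a vector $b$ supported on $A$ with $\|b\|\le2$ has $|b|_1\le C\sqrt{|A|}$. This includes its intercept, because $|EX_j|\le1$. The coefficients of $v^*$ therefore have $\ell_1$-norm at most

$$
C\sum_l2^{-\beta l}K_l\sqrt{q_lK_l}\le C\delta^{-1}\sum_l2^{(3/4-\beta)l}\le C_1/\delta.
$$

The dictionary has at most $CnD^2$ elements, each bounded in absolute value by some $|X_j|$, $0\le j\le D$. The logistic loss is $1$-Lipschitz. Symmetrization, contraction and the sub-Gaussian maximal inequality bound the expected uniform deviation of the empirical loss by $C\delta^{-1}\{\log(nD)/n\}^{1/2}=C\delta^2$. The excess logistic risk of any $v$ lies between $2\|G(v)-m\|_P^2$ and $\|v-u\|_P^2/8$. Comparison with $v^*$ proves the claim. ∎

### A.6. Proof of Theorem 4

In both response models, the Kullback–Leibler divergence between predictor values $s$ and $s'$ is at most $(s-s')^2/2$, and $G$ is bi-Lipschitz on bounded intervals. We use Fano's inequality in the following form [Tsybakov (2009)]. Suppose that $e^H$ hypotheses have squared mutual distances at least $\Delta$ and divergences at most $H/10$, where $H$ exceeds an absolute constant. Then the minimax risk is at least $c\Delta$. Below, $\alpha>0$ is a small constant.

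First take $N=\lceil n^{1/3}\rceil$ and, for sign matrices $\sigma$,

$$
u_\sigma(\mathbf x)=\alpha N^{-3/2}\sum_{j,k\le N}\sigma_{jk}x_j\tau(x_{N+k}).
$$

By Hoeffding's inequality and a union bound, at least half of these matrices satisfy $|y^\top\sigma z|\le3N^{3/2}$ for all sign vectors $y,z$. For those matrices, $u_\sigma\in\mathcal U(6\alpha)$. Greedy selection gives at least $e^{N^2/8}/2$ of them with mutual Hamming distances at least $N^2/4$. The squared $L_2$-distances are of order $\alpha^2/N$, and the divergences are at most $Cn\alpha^2/N\le C\alpha^2N^2$. This gives the bound $cn^{-1/3}$.

Next take $N=\lceil(n/\log D)^{1/2}\rceil$, and form $N$ disjoint blocks of $J=\lfloor D/N\rfloor\ge D^{1/3}$ indices. Consider $u=\alpha N^{-1}\sum_ix_{j_i}$, with $j_i$ in block $i$. There are at least $2^{-N}J^{N/2}\ge J^{N/4}$ choices that differ pairwise in at least half of the blocks. The squared distances are of order $\alpha^2/N$, and the divergences are at most $C\alpha^2N\log D$. This gives the bound $c/N$. ∎

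### A.7. Proofs of Theorems 5 and 6

**Lemma 5.** *Let $(\mathbf X,I,\eta)$ be jointly distributed, where $|\eta|\le1$ and $I$ takes finitely many values. Let $\sigma=(\sigma_i)$ be an independent vector of uniform signs. Suppose that $|u_\sigma|\le1$ and*

$$
E[\eta\sigma_Iu_\sigma(\mathbf X)]\ge\Delta>0,\qquad n\max_i\Pr(I=i)\le\Delta^2/4.
$$

*Then, for $\alpha\in(0,1]$, the minimax risk over the predictors $\alpha u_\sigma$ is at least $c\alpha^2\Delta^2$ in either standard response model.*

*Proof.* Project an estimator $\hat m$ on $[G(-\alpha),G(\alpha)]$ and put $\hat f=g(\hat m)/\alpha$. Then $|\hat f|\le1$ and $|\hat f-u_\sigma|\le C|\hat m-m|/\alpha$.

The mutual information between $\sigma$ and the data is at most $n/2$. By independence of the signs and Pinsker's inequality, $\sum_iE(E[\sigma_i\mid\text{data}])^2\le n$. For a new copy of $(\mathbf X,I,\eta)$, it follows that

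$$
E[\eta\sigma_I\hat f(\mathbf X)]\le\{n\max_i\Pr(I=i)\}^{1/2}\le\Delta/2.
$$

Thus $E|\hat f(\mathbf X)-u_\sigma(\mathbf X)|\ge\Delta/2$, and the claim follows. ∎

In the constructions below, unused covariates are set to zero.

*Proof of Theorem 5(a).* Let $d$ be the smallest positive integer with $(d/3)^d\ge30n$. For large $n$, we have $d\le\log n$ and $d^d=n^{1+o(1)}$. Put $M=d^3$ and $\omega=2Md$.

Let $\zeta$ be standard normal in $\mathbb R^d$, conditioned on $|\zeta|\le2\sqrt d$. This event has probability at least $3/4$. Define $M^d\le n^4$ covariates by

$$
X_a=a^\top\zeta/\omega\in[-1,1],\qquad a\in\{0,\dots,M-1\}^d.
$$

Condition (A1) holds with the unconditioned Gaussian law as $P_0$. Every unit linear form in $\zeta$ is symmetric, with density at most $4/3$ times the standard normal density. It thus has Gaussian tails and a variance bounded below, which gives (A2).

Split the torus $(\mathbb R/2\pi\mathbb Z)^d$ into $d^d$ equal cubes, and let $I(t)$ be the cube containing $t$. With $dt$ denoting the uniform probability measure, put

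$$
u_\sigma(\mathbf x)=\int\sigma_{I(t)}\Bigl|M^{-d/2}\sum_a\exp(\mathrm i\omega x_a-\mathrm ia^\top t)\Bigr|^2dt.
$$

Expanding the square shows that $u_\sigma\in\mathcal M_{0,2}$. By Parseval's identity, $u_\sigma$ is a Hermitian form of norm at most one, evaluated at the unit vector $M^{-d/2}(e^{\mathrm i\omega x_a})_a$. Hence $|u_\sigma|\le1$, and $u_\sigma$ is $2\omega$-Lipschitz in the maximum norm. So $\alpha u_\sigma\in\mathcal H(B)$ for $\alpha=\min(B,1)/(4\omega)$.

On the design, $u_\sigma(\mathbf X)$ is the average of $\sigma_{I(\zeta-U)}$ over a vector $U$ with independent coordinates. Each coordinate has the Fejér density of order $M$ on $[-\pi,\pi]$, which is at most $C\min\{M,1/(Mt^2)\}$. Thus $E|U_1|\le C(\log M)/M$. Each of the $d$ coordinates has $d$ cut points, so

$$
\Pr\{I(\zeta-U)\ne I(\zeta)\}\le Cd^2(\log M)/M\to0.
$$

Therefore $E[\sigma_{I(\zeta)}u_\sigma(\mathbf X)]\ge1/2$ for large $n$. The wrapped standard normal density is at most $3/(2\pi)$, so each cube has probability at most $(4/3)(3/d)^d\le1/(16n)$. Lemma 5 with $\eta=1$ gives the bound $c\omega^{-2}\ge c(\log n)^{-8}$. ∎

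*Proof of Theorem 5(b).* Let $N$ be a power of two between $C_2n$ and $2C_2n$, where $C_2$ is a large constant. Let $(h_{ik})$ be the Sylvester–Hadamard matrix of order $N$.

There are orthogonal $N\times N$ matrices $O_1,\dots,O_N$ with $\|\sum_iy_iO_i\|_{\rm op}\le C_3|y|$ for all $y$, where $C_3$ is absolute. Indeed, for independent Haar matrices and fixed unit vectors $y,v,w$, the variable $\sum_iy_iv^\top O_iw$ is sub-Gaussian with variance proxy $C/N$. A union bound over three $1/6$-nets of the sphere proves the claim. Such matrices also appear in counterexamples to trilinear Grothendieck inequalities [Pérez-García et al. (2008)].

Let $I$ be uniform on $\{1,\dots,N\}$, let $\eta,\xi_1,\dots,\xi_N$ be uniform signs, and let $\zeta$ be standard normal in $\mathbb R^N$, all independent. The design has three blocks:

$$
X_k=\xi_k1\{h_{Ik}=1\}\quad(k\le N),\qquad\mathbf X'=\tau(\zeta),\qquad\mathbf X''=\eta\,\tau(O_I\zeta).
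$$

These covariates are centered and uncorrelated, with variances bounded below. Given $(I,\eta)$, a linear form with coefficient vector $b$ is a Rademacher sum plus a centered $\sqrt2|b|$-Lipschitz function of $\zeta$. Gaussian concentration gives (A2).

Put $y_i(\mathbf x)=N^{-1}\sum_{k\le N}h_{ik}(2x_k^2-1)$. On $Q$, the vector $y$ has $|y|\le1$ and is $4$-Lipschitz from the maximum norm to the Euclidean norm. On the design, it equals the $I$th coordinate vector. Define

$$
u_\sigma^{(1)}=\sum_i\sigma_iy_i^2\in\mathcal M_{0,2},\qquad u_\sigma^{(2)}=\frac1{C_3N}\sum_i\sigma_iy_i\,\mathbf x''^\top O_i\mathbf x'\in\mathcal M_{2,1}.
$$

Both functions are bounded by one and have Lipschitz constants bounded by an absolute constant. We have $\sigma_Iu_\sigma^{(1)}=1$ on the design.

For the second function, let $\kappa(\rho)=E\tau(Z)\tau(Z')$, where $Z,Z'$ are standard normal with correlation $\rho$. Since $\tau$ is odd, its Hermite expansion gives $\rho\kappa(\rho)\ge\rho^2(EZ\t�(Z))^2\ge c\rho^2$. Hence

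$$
E[\eta\sigma_Iu_\sigma^{(2)}]=\frac1{C_3N}E\sum_{j,k}(O_I)_{jk}\,\kappa\bigl((O_I)_{jk}\bigr)\ge c.
$$

Apply Lemma 5 with a small constant $\alpha$. Every model in the statement contains $\mathcal M_{0,2}$ or $\mathcal M_{2,1}$. ∎

*Proof of Theorem 6(a).* Let $\mathbf X$ be the $I$th row of the same Hadamard matrix, and put $u_\sigma=\sum_i\sigma_i(N^{-1}\sum_kh_{ik}x_k)^2$. This quadratic polynomial belongs to $\mathcal M_{1,1}$, is bounded by one and $2$-Lipschitz on $Q$, and equals $\sigma_I$ on the design. Apply Lemma 5. ∎

*Proof of Theorem 6(b).* The variance of a linear form in either mixture component is at most twice its overall variance. This gives (A2) with $\Lambda=\sqrt2$.

Put $N=n^3$. We choose $(P,u)$ at random. For $k\le N^2$, let $b_k$ be Bernoulli with mean $1/N$ and let $o_k\sim\mathcal N(0,I_N/N)$, all independent.

Given these parameters, generate each observation from a uniform sign $\eta$ and an independent $\mathbf X'\sim\mathcal N(0,I_N)$. Put $X_k''=\eta o_k^\top\mathbf X'/4$ if $b_k=1$. Otherwise let $X_k''$ be an independent $\mathcal N(0,1/16)$ variable. With $\alpha=B/12$, define

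$$
u(\mathbf x)=\frac\alpha N\sum_kb_k\,\tau(x_k'')\,o_k^\top\mathbf x'.
$$

With probability tending to one, $\sum_kb_k\le2N$ and the matrix with rows $b_ko_k^\top$ has operator norm at most $4$. On this event, $P\in\mathcal P$. Moreover, the linear map $\theta$ has $|\theta(\mathbf z)|_1\le6\alpha|\mathbf z|_\infty$, so $u\in\mathcal U(B)$.

Let $\chi(t)=t\,\tau(t/4)$ and $c_*=E\chi(Z)>0$, with $Z$ standard normal. Then

$$
u(\mathbf X)=\alpha\eta\,N^{-1}\sum_kb_k\chi(o_k^\top\mathbf X').
$$

Given $\mathbf X'$, the normalized sum has mean $E\chi(sZ)$ and variance at most $s^2/N$, where $s=|\mathbf X'|/\sqrt N$. Since $\chi$ is Lipschitz and $E(s-1)^2\le2/N$, we obtain

$$
E\{u(\mathbf X)-\alpha c_*\eta\}^2\le C/N.\tag{A.10}
$$

Consider the joint law of $n+1$ signs, $n+1$ covariate vectors and the first $n$ responses, averaged over the parameters. We modify it in two steps, each of which changes it by $o(1)$ in total variation.

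First, generate the responses from the predictors $\alpha c_*\eta^i$. By (A.10), the Kullback–Leibler divergence is at most $Cn/N$.

Second, condition on the signs and the vectors $\mathbf X'^{\,i}$. The $N^2$ columns $(4X_k''^{\,i})_{i\le n+1}$ are then i.i.d. with law

$$
(1-N^{-1})\,\mathcal N(0,I)+N^{-1}\mathcal N(0,\Gamma),\qquad\Gamma_{ii'}=\eta^i\eta^{i'}(\mathbf X'^{\,i})^\top\mathbf X'^{\,i'}/N.
$$

Put $\Delta=\|\Gamma-I\|_{\rm HS}^2$, so that $E\Delta\le Cn^2/N\to0$. If $\Delta\le1/2$, the chi-square divergence of $\mathcal N(0,\Gamma)$ from $\mathcal N(0,I)$ is

$$
\det\{I-(\Gamma-I)^2\}^{-1/2}-1\le\Delta.
$$

The divergence for all columns together is therefore at most $(1+\Delta/N^2)^{N^2}-1\le e^\Delta-1$. We may thus replace all columns by independent standard normal columns.

After these changes, $\eta^{n+1}$ is independent of the sample and of $\mathbf X^{n+1}$. Put $\Delta_*=\{G(\alpha c_*)-G(-\alpha c_*)\}/2$. Any estimator, evaluated at $\mathbf X^{n+1}$, then misses $G(\alpha c_*\eta^{n+1})$ by at least $\Delta_*$ with probability at least $1/2$.

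Return to the original law and use (A.10) once more. With probability at least $1/2-o(1)$, we have $P\in\mathcal P$, $u\in\mathcal U(B)$ and $|\hat m-m|(\mathbf X^{n+1})\ge\Delta_*/2$. The maximal risk is therefore at least $\Delta_*^2/10$ for large $n$. ∎
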